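# The rate–interference limit of linearization for multi-set low-rank factorizations with binary shared components

Claude

*Autonomous unpublished manuscript*

***Abstract*—The shared factor of a multi-set low-rank factorization can be computed by intersecting subspaces and then linearizing monomial equality constraints. For ±1 signals these constraints are parity checks. We determine how much interference the method can tolerate when the checks are chosen in the best possible way. Let the signals have length $I$ and carry $k$ bits, and let the constraints have degree $L$. For fixed $L$ and $I$ polynomial in $k$, the largest number of shared plus interfering components in the common subspace for which the linearization condition can hold is $I-k+(\kappa_L+o(1))\sqrt k$. Here $\kappa_L$ is twice the largest zero of the $L$-th Hermite polynomial. The upper bound holds for every set of checks and every interference. It is attained by repeating a single symbol. For nonlinear codebooks and polynomial constraints of any degree, we show that reaching $I-k+2+x$ components, with $x\ge0$, requires a linear system with at least $e^{x^2/(4k)}$ unknowns. These are limits of linearization and do not apply to all algorithms.**

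***Index Terms*—multi-set factorization, monomial, blind source separation, binary code, Hilbert function, lower bound.**

## I. Introduction

Consider $N$ observed matrices

$$\mathbf X^{(n)}=[\mathbf M,\mathbf C^{(n)}]\mathbf S^{(n)T},\qquad n\in\{1,\dots,N\},\tag{1}$$

where $\mathbf M\in\{\pm1\}^{I\times R}$ holds $R\ge1$ shared signals and $\mathbf C^{(n)}\in\mathbb C^{I\times Q_n}$ is interference. The matrices $[\mathbf M,\mathbf C^{(n)}]$ and $\mathbf S^{(n)}$ are assumed to have full column rank. Sørensen and Sidiropoulos [1] use this model for cell-edge user detection. They first compute the intersection of the ranges of the $\mathbf X^{(n)}$, which has a basis

$$\mathbf Y=[\mathbf M,\mathbf C]\in\mathbb C^{I\times K},\qquad K=R+Q.$$

They then separate $\mathbf M$ from the remaining interference $\mathbf C$ by means of monomial equality constraints on the columns of $\mathbf M$:

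$$x_{i_1}\cdots x_{i_L}-x_{j_1}\cdots x_{j_L}=0.\tag{2}$$

Their binary example uses only $x_i^2-x_j^2=0$, but their theorem allows any constraints of the form (2). We ask how much this freedom is worth.

### A. Overview of the problem and of earlier work

*1) The linearization condition:* Let $\mathcal F$ be a family of forms of degree $L\ge2$ in $I$ variables that vanish at the columns of $\mathbf M$. The decisive condition (30d) of [1, Theorem 2.1] is, in dual form,

$$\operatorname{span}\{f(\mathbf Y\mathbf w):f\in\mathcal F\}\ \text{ has codimension }R\text{ in the degree-}L\text{ forms in }\mathbf w.\tag{3}$$

The codimension is always at least $R$, because evaluation at the columns of $\mathbf M$ gives $R$ independent functionals. The associated linear system has

$$T=\binom{K+L-1}{L}\le I^L$$

unknowns. Raising the degree by multiplying the constraints by monomials only changes $\mathcal F$ and $L$. Hence (3) also covers these higher-degree versions of the method.

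*2) Coded binary components:* The *codebook* $\mathcal C$ is the set of common zeros of $\mathcal F$ in $\{\pm1\}^I$. We say that it carries $k$ bits if $|\mathcal C|\ge2^k$, where $k$ is a positive integer. On $\{\pm1\}^I$, a constraint (2) is a parity check. A code with $r$ independent checks can satisfy far more than $r$ linearly independent constraints (2). One might therefore expect a well-designed code to tolerate much more interference than its redundancy $I-k$.

*3) Earlier work:* Linearization for binary signals goes back to van der Veen [2], and general monomial constraints are treated in [1], [3]. Sufficient conditions for generic points on varieties are given in [4]. Upper and lower bounds for rank-one matrices are given in [5].

For uncoded signals, the equations resemble those of Arora and Ge [6] for learning with binary errors. Their behavior in higher degree was analyzed in [7] under a semi-regularity assumption. The constant $\kappa_L$ below is the value that such an assumption, or Fröberg's conjecture [8], predicts in the uncoded case. See [9] for recent progress on that conjecture. For one uncoded signal in Gaussian interference, sum-of-squares and low-degree lower bounds are known [10], [11], while lattice reduction succeeds on noiseless data [12]. These lower bounds concern a prescribed signal set. We know of no earlier bound that optimizes over all codebooks of a given size.

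### B. Organization and contributions of the paper

Section II treats arbitrary polynomial constraints of any degree. We show that (3) implies

$$K\le I-k+2+2\sqrt{k\ln T}.\tag{4}$$

Section III contains the main result. Let $K_L(I,k)$ be the largest $K$ for which (3) holds, taken over all families of degree-$L$ monomial constraints whose codebook carries $k$ bits, all $\mathbf M$, and all $\mathbf C$. For fixed $L\ge2$ and $\beta\ge1$ we prove that

$$\boxed{K_L(I,k)=I-k+(\kappa_L+o(1))\sqrt k}\tag{5}$$

as $k\to\infty$, uniformly for $k\le I\le k^\beta$. The lower bound comes from sending $k$ free symbols and repeating one of them. In this regime, no system of parity checks gains more than $o(\sqrt k)$ components over repetition.

The main work is the upper bound in (5). We show that a code violating it would have a large subcode with very few short parity checks. This step rests on a strengthening of Rudin's inequality, proved in Appendix A.

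### C. Notation

A form is a homogeneous complex polynomial. Generic means outside a proper algebraic subset. The $r$-th column of $\mathbf M$ is $\mathbf m_r$, and $a_+=\max(a,0)$.

Let $Z$ be a subset of a vector space over $\mathbb F_2$. Its rank is the dimension of its span, and $tZ$ is the set of sums of $t$ elements of $Z$, with repetition allowed. The number of $w$-element subsets of $Z$ with sum zero is $N_w(Z)$. We call $Z$

- *$\theta$-sparse* if every subspace $V$ contains at most $\theta\dim V$ points of $Z$;
- *$g$-separated* if, for every subspace $V$, at most $g\dim V$ points of $Z$ are congruent modulo $V$ to another point of $Z$.

Both properties pass to subsets.

### D. Hermite polynomials and squares of linear forms

Define $p_0=1$, $p_1=x$ and $p_{j+1}=xp_j-2jp_{j-1}$, so that $p_j(x)=H_j(x/2)$ for the Hermite polynomial $H_j$. Let $\kappa_L$ be the largest zero of $p_L$.

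| $L$ | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| $\kappa_L^2$ | $2$ | $6$ | $6+\sqrt{24}$ | $10+\sqrt{40}$ |

TABLE I. The constant in (5) for small degrees.

Let $d_j(n,m)$ be the least dimension of the degree-$j$ part of a polynomial ring in $n$ variables modulo $m$ squares of linear forms. It is nonincreasing in $m$ and nondecreasing in $n$.

*Lemma 1.1:* Fix $L\ge2$ and $\mu>0$, and let $n\to\infty$.

(a) If $\mu>\kappa_L^{-2}$, then eventually $d_L(n,\lfloor\mu n^2\rfloor)=0$.

(b) If $\mu<\kappa_L^{-2}$, then $d_L(n,\lfloor\mu n^2\rfloor)=\Omega(n^L)$.

This auxiliary lemma is proved in Appendix B by adapting an argument of He, Li, Sun and Zhang [13] for the quantum Lovász local lemma.

## II. Binary components subject to arbitrary polynomial constraints

### A. Reduction to a growth bound

Let $h(t)$ be the dimension of the space of functions on $\mathcal C$ given by forms of degree $t$.

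*Lemma 2.1:* Assume (3) and put $c=I-K+1$. There are linear forms $\ell_1,\dots,\ell_c$ such that every form $f$ of degree $L$ satisfies

$$f=\ell_1f_1+\dots+\ell_cf_c\quad\text{on }\mathcal C\tag{6}$$

for some forms $f_i$ of degree $L-1$. Moreover,

$$h(t)\le T\binom{c+t-1}{t},\qquad t\ge0.\tag{7}$$

Both statements remain true when $\mathcal C$ is replaced by a subset.

*Proof:* Let $\ell_1,\dots,\ell_{c-1}$ define $\operatorname{range}(\mathbf Y)$, and let $\ell_c$ be nonzero at every $\mathbf m_r$. Since the $\mathbf m_r$ are independent, we can choose $f_c$ so that $f-\ell_cf_c$ vanishes at all of them. By (3), this form agrees on $\operatorname{range}(\mathbf Y)$ with an element of $\operatorname{span}\mathcal F$. The difference lies in the ideal $(\ell_1,\dots,\ell_{c-1})$, which proves (6).

Complete the $\ell_i$ to a coordinate system by $y_1,\dots,y_{K-1}$. By repeated use of (6), every form agrees on $\mathcal C$ with a form of the same total degree whose degree in the $y_i$ is at most $L-1$. There are $\binom{K+L-2}{L-1}\le T$ such monomials in the $y_i$. In total degree $t$, each is multiplied by one of at most $\binom{c+t-1}{t}$ monomials in the $\ell_i$. This proves (7). The last statement follows by restriction. ∎

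### B. Comparison with the size of the codebook

We use the following known result [14, Theorems 1.2 and 1.3], which extends work of Keevash and Sudakov [15]. On any subset of a Boolean cube with at least $2^j$ points, the polynomials of degree at most $t$ span a function space of dimension at least $\sum_{i\le t}\binom ji$.

The codebook is closed under negation, so at least $2^{k-1}$ codewords have $x_1=1$. On these codewords, forms of degree $t$ give all polynomials of degree at most $t$. Hence $h(t)\ge\binom{k-1}{t}$.

Put $\Delta=k-c$. If $\Delta\ge2$, then (7) with $t=\lfloor\Delta/2\rfloor$ gives

$$T\ge\prod_{i=0}^{t-1}\frac{k-1-i}{c+t-1-i}\ge\Big(\frac{k-1}{c+t-1}\Big)^t\ge e^{t(\Delta-t)/k}\ge e^{(\Delta-1)^2/(4k)}.$$

Thus $\Delta\le1+2\sqrt{k\ln T}$, which also holds when $\Delta\le1$. Since $K=I-k+1+\Delta$, we have proved the following theorem.

**Theorem 2.2:** Let $\mathcal F$ be any family of forms of degree $L\ge2$ whose codebook carries $k$ bits. If (3) holds, then $K\le I-k+2+2\sqrt{k\ln T}$.

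In particular, exceeding the redundancy $I-k$ by a fixed fraction of $k$ requires $T=e^{\Omega(k)}$.

## III. Binary components subject to monomial equality constraints

### A. An upper bound for all codes

We need the following counting lemma, which is proved in Appendix A.

*Lemma 3.1:* Let $1\le\theta\le g\le\nu$. If $Z$ is $\theta$-sparse and $g$-separated and $|Z|\le\nu$, then for every $w\ge1$,

$$N_w(Z)\le C_w\big(\nu\theta\,(g/\nu)^{1/7}\big)^{w/2},$$

where $C_w$ depends only on $w$.

Rudin's inequality [16] gives this bound without the factor $(g/\nu)^{1/7}$. It is essential below that the exponent $1/7$ does not depend on $w$.

Fix $L\ge2$, $\beta\ge1$ and $\varepsilon>0$. Implied constants depend only on these numbers. Let $k$ be large and $I\le k^\beta$. Assume, for a contradiction, that (3) holds for a family of monomial constraints whose codebook carries $k$ bits, and that

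$$K\ge I-k+(\kappa_L+2\varepsilon)\sqrt k.$$

Then Lemma 2.1 applies with $c\le k+1-(\kappa_L+2\varepsilon)\sqrt k$.

*1) Description by a set of binary vectors:* Under entrywise multiplication, $\mathcal C$ is a group containing $-\mathbf 1$. Pass to a subgroup of order $2^k$ containing $-\mathbf 1$, and write its elements as

$$x_i=(-1)^{\langle a_i,\xi\rangle},\qquad\xi\in\mathbb F_2^k.$$

The set $A$ of distinct vectors $a_i$ spans $\mathbb F_2^k$. There is a $\xi_0$ with $\langle a,\xi_0\rangle=1$ for all $a\in A$. Call a subspace *even* if it is orthogonal to $\xi_0$.

Monomials restrict to characters of the group, and distinct characters are linearly independent. Therefore $h(t)=|tA|$. For the same reason, the forms vanishing on the code are spanned by differences of monomials with the same character.

For an even subspace $W$, the subcode $\xi\in W^\perp$ has the same description, with $A$ replaced by its image $A/W$.

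*2) Reduction to a separated subcode:* Put $s=k^{0.49}$. Choose an even $W$ that minimizes

$$\dim W+s\ln\max(|A/W|-c,\,1).$$

Comparison with $W=0$ gives $\dim W\le s\ln I=o(\sqrt k)$. Pass to this subcode and write $A$ for $A/W$. Its rank is $k'=k-\dim W$. For large $k$,

$$E:=|A|-c\ \ge\ k'-c\ \ge\ (\kappa_L+\varepsilon)\sqrt k.\tag{8}$$

We claim that $A$ is $g$-separated with $g=4E/s$. Differences of points of $A$ are orthogonal to $\xi_0$, so it suffices to consider an even subspace $V$ of dimension $m\ge1$. Let $x=|A|-|A/V|$.

- If $E-x\ge1$, minimality gives $m+s\ln(1-x/E)\ge0$. Hence $x\le Em/s$.
- Otherwise, minimality gives $m\ge s\ln E\ge s$. Since $|A/V|\ge k'-m$ and $E\ge s$, we obtain $x\le E+m\le2Em/s$.

At most $2x$ points share their coset with another point, which proves the claim. Since $0\notin A$ and $g\ge1$, the set $A$ is also $g$-sparse.

*3) Growth of subsets of low rank:* Let $Z\subseteq A$ have rank $r\le\rho$, where $\rho\ge\sqrt k$. We claim that

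$$|tZ|\le3T(5\rho)^t,\qquad t\ge1.\tag{9}$$

Choose $k'-r$ points of $A$ that are independent modulo the span of $Z$, and put $j=\lfloor k'/(4\rho)\rfloor$. Adding $j$ distinct chosen points to an element of $tZ$ gives pairwise distinct elements of $(t+j)A$. From (7) and $c\le k'$,

$$|tZ|\binom{k'-r}{j}\le T\binom{k'+t+j-1}{t+j}\le T\binom{k'+j-1}{j}(1+4\rho)^t.$$

This proves (9) if $j=0$. If $j\ge1$, then $r\le\rho\le k'/4$ and $j\le\rho/4$. Hence

$$\binom{k'+j-1}{j}\Big/\binom{k'-r}{j}\le\Big(1+\frac{r+2j}{k'-r-j}\Big)^j\le e^{3\rho j/k'}<3,$$

and (9) follows again.

*4) Counting the short parity checks:* Let $U$ be the union of all zero-sum subsets of $A$ with at most $2L$ elements. Their indicator vectors span a space of dimension at most $|A|-k'\le E$. Choosing a basis among them shows that

$$|U|\le\nu:=2LE.$$

Note that $g/\nu\le1/s$, so $(g/\nu)^{1/7}\le k^{-0.07}$.

We split $U$ into layers. Put $U_0=U$ and $\theta_i=2^ik^{0.05}$. Let $V_i$ maximize $|U_i\cap V|-\theta_i\dim V$ over all subspaces $V$, and set

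$$U_{i+1}=U_i\cap V_i,\qquad Z_i=U_i\setminus V_i.$$

Comparison with $V_i+V$ shows that $Z_i$ is $\theta_i$-sparse. Comparison with $0$ shows that $\dim V_i\le\nu/\theta_i$. As soon as $\theta_i>g$, we have $V_i=0$ and $U_{i+1}=\emptyset$. There are thus $O(\log k)$ layers. A nonempty layer with $i\ge1$ has $\theta_i\le2g$ and rank at most $2\nu/\theta_i$.

Lemma 3.1, with sparsity parameter $\min(\theta_i,g)$, gives for each fixed $j$

$$N_{2j}(Z_i)=O\big((\nu\theta_ik^{-0.07})^j\big).\tag{10}$$

Suppose that $|Z_i|\ge\nu k^{-0.01}$ for some $i\ge1$. Take $t=\lceil100\beta L\rceil$, so that $T\le k^{0.01t}$. The number $\rho=2k^{0.01}\nu/\theta_i$ bounds the rank of $Z_i$, and $\rho\ge k^{0.01}s=\sqrt k$. By the Cauchy–Schwarz inequality and (9), the number of ordered $2t$-tuples from $Z_i$ with sum zero is at least

$$\frac{|Z_i|^{2t}}{|tZ_i|}=\Omega\big((\nu\theta_ik^{-0.04})^t\big).$$

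In such a tuple, the elements of odd multiplicity form a zero-sum set, and the remaining entries form equal pairs. By (10) and $\theta_i\ge k^{0.05}$, the number of tuples is therefore

$$O\Big(\sum_{j=0}^tN_{2j}(Z_i)\,\nu^{t-j}\Big)=O\big((\nu\theta_ik^{-0.05})^t\big).$$

The two estimates are incompatible for large $k$. Hence every layer with $i\ge1$ has fewer than $\nu k^{-0.01}$ points. Together with (10) for $i=0$, this gives

$$|U\setminus Z_0|=o(E),\qquad N_{2j}(Z_0)=o(E^j)\quad(1\le j\le L).\tag{11}$$

*5) Reduction to squares of linear forms:* Coordinates that coincide on the subcode may be identified, leaving one variable $x_a$ for each $a\in A$. Write $x_\Gamma=\prod_{a\in\Gamma}x_a$. Let $G_j$ be the span of all $x_{\Gamma_1}-x_{\Gamma_2}$, where $\Gamma_1$ and $\Gamma_2$ are $j$-subsets of $U$ with equal sums.

Group the $j$-subsets of $U$ by their sums. Each class contributes its size minus one to $\dim G_j$. So $\dim G_j$ is at most the number of $j$-subsets that meet $U\setminus Z_0$, plus the number of pairs of distinct $j$-subsets of $Z_0$ with equal sums. By (11), for $1\le j\le L$,

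$$\dim G_j\le|U\setminus Z_0|\,\nu^{j-1}+O\Big(\sum_{i=1}^jN_{2i}(Z_0)\,\nu^{j-i}\Big)=o(E^j).\tag{12}$$

Next we show that every form of degree $L$ vanishing on the subcode lies in the ideal generated by $G_1,\dots,G_L$ and the differences $x_a^2-x_b^2$. Modulo these differences, a monomial is determined by its degree and by its set of variables with odd exponent.

Let two monomials $f,f'$ of degree $L$ have the same character, with odd sets $P,P'$. The symmetric difference $\Gamma=P\triangle P'$ is a zero-sum set of even size $2j\le2L$, so $\Gamma\subseteq U$. One of the odd sets, say $P$, contains $j$ elements of $\Gamma$. Call the set of these elements $\Gamma_1$, and put $\Gamma_2=\Gamma\setminus\Gamma_1$. The monomial $fx_{\Gamma_2}/x_{\Gamma_1}$ has odd set $P'$. Hence

$$f-f'\equiv(f/x_{\Gamma_1})(x_{\Gamma_1}-x_{\Gamma_2}),$$

as required.

Now restrict all forms to an $E$-dimensional subspace of $\mathbb C^A$ on which $\ell_1,\dots,\ell_c$ vanish. By (6), the restrictions of the squares $x_a^2$ and of $G_1,\dots,G_L$ generate every form of degree $L$ on this subspace. By (12), the multiples of the $G_j$ contribute dimension at most $\sum_jE^{L-j}\dim G_j=o(E^L)$. Therefore

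$$d_L(E,|A|)=o(E^L).$$

On the other hand, (8) gives $|A|\le k+E\le\mu E^2$ for a fixed $\mu<\kappa_L^{-2}$ and all large $k$. This contradicts Lemma 1.1(b). Since $\varepsilon$ was arbitrary, we obtain the upper bound in (5).

**Theorem 3.2:** Fix $L\ge2$, $\beta\ge1$ and $\varepsilon>0$. Let $k$ be sufficiently large and $k\le I\le k^\beta$. Let $\mathcal F$ be any family of monomial equality constraints of degree $L$ whose codebook carries $k$ bits. If (3) holds for some $\mathbf M$ and some $\mathbf C$, then

$$R+Q\le I-k+(\kappa_L+\varepsilon)\sqrt k.$$

### B. A matching construction

Consider the code with $2^k$ words defined by

$$x_i^2-x_1^2=0\quad(i\le k),\qquad x_i-x_1=0\quad(k<i\le I).\tag{13}$$

Let $\mathcal F$ consist of all degree-$L$ multiples of these forms by monomials. Every member is of the form (2). Draw the columns of $\mathbf M$ independently and uniformly from the code. The first $k$ rows $\mathbf z_1^T,\dots,\mathbf z_k^T$ of $\mathbf M$ are then independent and uniform in $\{\pm1\}^R$.

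Assume $R=o(\sqrt k)$, fix $0<\varepsilon<\kappa_L$, and put $n=\lfloor(\kappa_L-\varepsilon)\sqrt k\rfloor$. We construct an interference matrix with $I-k+n$ columns. Split $\mathbf w$ into $\mathbf u\in\mathbb C^R$, $\mathbf v\in\mathbb C^n$ and $\mathbf y\in\mathbb C^{I-k}$, and let

$$(\mathbf Y\mathbf w)_i=\begin{cases}\mathbf z_i^T\mathbf u+\gamma_i(\mathbf v),&i\le k,\\ \mathbf z_1^T\mathbf u+y_{i-k},&i>k.\end{cases}$$

Here $\gamma_1=0$, and the other linear forms $\gamma_i$ are chosen row by row. Let $\mathcal J$ be the ideal obtained by substituting $\mathbf x=\mathbf Y\mathbf w$ in (13). It is generated by the $y_i$ and by

$$q_i=(\mathbf z_i^T\mathbf u+\gamma_i(\mathbf v))^2-(\mathbf z_1^T\mathbf u)^2,\qquad i\le k.$$

*Step 1:* Set $\gamma_i=0$ until the $q_i$ span all products $u_ru_{r'}$ with $r\ne r'$. While they do not, some nonzero functional on the space of these products vanishes on their span. Its value at the next $q_i$ is a nonzero multilinear polynomial of degree two in $\mathbf z_i$. Such a polynomial is nonzero on at least a quarter of the cube. The expected number of rows used is thus at most $1+2R^2$.

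*Step 2:* For each $j\le n$, take new rows until their $\mathbf z_i$ span $\mathbb C^R$, and then take one more. A proper subspace contains at most half of the cube, so this uses at most $2R+1$ rows in expectation. In these rows set $\gamma_i=\tau_iv_j$ with generic $\tau_i$. Modulo the products from Step 1,

$$q_i\equiv\tau_iv_j\,(2\mathbf z_i^T\mathbf u+\tau_iv_j).$$

The forms in parentheses span $u_1,\dots,u_R,v_j$. Hence every $u_rv_j$ lies in $\mathcal J$.

*Step 3:* By Markov's inequality, Steps 1 and 2 use $o(k)$ rows with probability tending to one. In the remaining rows $q_i\equiv\gamma_i^2$. Since $k/n^2\to(\kappa_L-\varepsilon)^{-2}>\kappa_L^{-2}$, Lemma 1.1(a) lets us choose these $\gamma_i$ so that $\mathcal J$ contains all forms of degree $L$ in $\mathbf v$.

Now $\mathcal J$ contains every monomial of degree $L$ other than $u_1^L,\dots,u_R^L$. A vector in $\ker\mathbf Y$ is a common zero of $\mathcal J$, so it is supported on a single $u_r$. It must then be zero, because $\mathbf m_r\ne\mathbf 0$. Thus $\mathbf Y$ has full column rank. Consequently the forms $f(\mathbf Y\mathbf w)$, $f\in\mathcal F$, span the degree-$L$ part of $\mathcal J$, and (3) holds.

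Deleting columns of $\mathbf C$ sets variables to zero and preserves (3). Since $R$ is the least possible codimension, (3) is a Zariski open condition on $\mathbf C$. This proves the next theorem and completes the proof of (5).

**Theorem 3.3:** Fix $L\ge2$ and $0<\varepsilon<\kappa_L$. Let $k\to\infty$, $I\ge k$ and $1\le R=o(\sqrt k)$. Draw the columns of $\mathbf M$ independently and uniformly from the code (13), and let $\mathcal F$ be as above. With probability tending to one, $\mathbf M$ has full column rank and (3) holds for generic $\mathbf C$ whenever

$$R+Q\le I-k+(\kappa_L-\varepsilon)\sqrt k.$$

### C. Illustrative examples

*1) The limit in terms of the individual data sets:* Let

$$D=\sum_{n=1}^N(I-R-Q_n)$$

be the total number of dimensions left unoccupied in the data sets (1). Always $I-K\le D$. For generic $\mathbf C^{(n)}$, the intersection is a generic subspace of dimension $\max(R,I-D)$ containing $\operatorname{range}(\mathbf M)$. Under the assumptions of Theorem 3.2, every code needs $D\ge k-(\kappa_L+\varepsilon)\sqrt k$. Under those of Theorem 3.3, $D\ge k-(\kappa_L-\varepsilon)\sqrt k$ suffices for the code (13) and generic $\mathbf C^{(n)}$. To first order, the method needs one unoccupied dimension per bit carried by a signal.

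*2) Uniqueness holds far beyond the limit:* Suppose that $\operatorname{range}(\mathbf M)$ contains no codewords other than the $\pm\mathbf m_r$. Since the codebook is finite, a generic $\mathbf C$ adds no codeword as long as $K\le I-1$. For one uncoded signal, the solution is thus unique up to $K=I-1$, whereas linearization of fixed degree $L$ stops at $K=(\kappa_L+o(1))\sqrt I$.

*3) Some restriction on the length is necessary:* Let $I=2^{k-1}$, and let $\mathcal C$ consist of the columns of the Sylvester–Hadamard matrix and their negatives. This is a group, so the quadrics vanishing on it are spanned by monomial equality constraints. In the Hadamard basis, these quadrics are spanned by the products of distinct coordinates. The codimension in (3) is therefore the dimension of the space of matrices that are diagonal in this basis and have their columns in $\operatorname{range}(\mathbf Y)$. For $R=1$ and a generic hyperplane through $\mathbf m_1$, this dimension is one. Hence $K_2(2^{k-1},k)\ge I-1$, and (5) fails at exponential length.

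## IV. Conclusion

For binary components, fixed degree and polynomial length, we have found the best interference tolerance of the linearization condition of [1] up to an error $o(\sqrt k)$. Repetition attains it. For arbitrary polynomial constraints, exceeding the redundancy by a fixed fraction of $k$ requires exponentially many unknowns. We do not know whether the constant $\kappa_L$ is also optimal for nonlinear codebooks. There, (4) leaves a factor of order $\sqrt{\log k}$ in the second term.

## Appendix A
## Zero-sum subsets of sparse and separated sets

We prove Lemma 3.1. The passage to a spread family is a device from work on sunflowers [17]. The use of random samples to turn many relations into low rank follows [18], [19]. Implied constants depend only on $w$.

*1) A moment bound:* Write $\chi_a(\xi)=(-1)^{\langle a,\xi\rangle}$, with $\xi$ uniform. Let $G$ be a family of vectors, repetitions allowed, such that every subspace $V$ contains at most $d\dim V$ members, where $d\ge1$. By the Rado–Horn theorem [20], such a family can be partitioned into $\lceil d\rceil$ linearly independent subfamilies. The characters in each subfamily are independent signs. Khintchine's inequality bounds the $L^q$ norm of a sum of $m$ independent signs by $\sqrt{qm}$ for $q\ge2$. The triangle and Cauchy–Schwarz inequalities then give

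$$\Big\|\sum_{a\in G}\chi_a\Big\|_q^2\le2qd\,|G|.\tag{14}$$

*2) Reduction to a spread family:* Put

$$\Lambda=(\nu/g)^{1/7},\qquad\lambda=\theta\Lambda,\qquad H=C_0\sqrt{\nu\theta/\Lambda}.$$

The constant $C_0\ge1$ will be chosen large in terms of $w$, and no implied constant depends on it. From $1\le\theta\le g\le\nu$ we get

$$1\le\lambda\le\nu,\qquad\nu\lambda^2\le(H/C_0)^3,\qquad\lambda\le H.\tag{15}$$

Suppose that $N_w(Z)>H^w$. Choose a largest set $\Gamma_0$ with $|\Gamma_0|\le w$ that lies in more than $H^{w-|\Gamma_0|}$ zero-sum $w$-sets. Then $w'=w-|\Gamma_0|\ge1$. Removing $\Gamma_0$ from these sets gives a family $\mathcal A$ of more than $H^{w'}$ sets of size $w'$, all with the same sum $\sigma$. For uniform $X\in\mathcal A$, the maximality of $\Gamma_0$ gives

$$\Pr(Y\subseteq X)\le H^{-|Y|}\quad\text{for every }Y\subseteq Z.\tag{16}$$

*3) Decomposition into pairs and single points:* For $u\in Z$ put $\pi_u=\max(\Pr(u\in X),1/\nu)$, so that $\sum_u\pi_u\le w+1$. Join distinct $u,v\in Z$ by an edge if

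$$\Pr(u,v\in X)\ge\pi_u\pi_v\,\nu/\lambda.$$

Each edge at $u$ contributes at least $\pi_u/\lambda$ to $\sum_{v\ne u}\Pr(u,v\in X)\le w\pi_u$. Hence all degrees are at most $w\lambda$. By (15) and (16), the probability that $X$ contains a path with two edges is at most $\nu(w\lambda)^2H^{-3}$. This is at most $1/4$ for large $C_0$.

Let $\mathcal E_u$ be the event that $X$ contains $u$ but no neighbor of $u$. Put $\delta=1/(4w+4)$, and call $u$ *loose* if $\Pr(\mathcal E_u)\ge\delta\pi_u$. The probability that $\mathcal E_u$ occurs for some $u$ that is not loose is at most $\delta\sum_u\pi_u\le1/4$. Therefore at least half of the members of $\mathcal A$ are disjoint unions of edges and loose points.

*4) There are few loose points:* Form a random set $S\subseteq Z$ by including each $v$ independently with probability $p_v=\min(1,\pi_v\nu/\lambda)\ge1/\lambda$. Then $\mathbb E|S|\le(w+1)\nu/\lambda$. Write $p_Y=\prod_{v\in Y}p_v$.

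Fix a loose point $u$, and let $P$ be distributed as $X\setminus\{u\}$ conditioned on $\mathcal E_u$. We claim that

$$\Pr(Y\subseteq P)\le p_Y/\delta\quad\text{for every }Y\subseteq Z.\tag{17}$$

This is clear if $Y$ is empty or contains $u$. For $Y=\{v\}$, the probability is zero if $v$ is a neighbor of $u$. Otherwise it is at most $\min(1,\pi_v\nu/(\lambda\delta))\le p_v/\delta$. For $|Y|\ge2$, (15) and (16) bound it by

$$\nu H^{-|Y|-1}/\delta\le\lambda^{-|Y|}/\delta\le p_Y/\delta.$$

The random variable $\Psi(S)=\mathbb E_P[\mathbf 1_{P\subseteq S}/p_P]$ has mean one. If $P'$ is an independent copy of $P$, then (17) gives

$$\mathbb E\Psi^2=\mathbb E\frac1{p_{P\cap P'}}\le\mathbb E_{P'}\sum_{Y\subseteq P'}\frac{\Pr(Y\subseteq P)}{p_Y}\le\frac{2^w}{\delta}.$$

So $\Pr(\Psi>0)\ge\delta2^{-w}$. When $\Psi>0$, the point $u$ lies in the span of $S\cup\{\sigma\}$. By sparsity, this span contains at most $\theta(|S|+1)$ points of $Z$. Taking expectations, we find that the number of loose points is $O(\theta\nu/\lambda)=O(\nu/\Lambda)$.

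*5) Counting the decompositions:* Let $q=\max(w,2)$ and

$$F_1=\sum_{u\text{ loose}}\chi_u,\qquad F_2=\sum_{\{u,v\}\text{ edge}}\chi_{u+v}.$$

By (14), $\|F_1\|_q^2=O(\nu\theta/\Lambda)$.

Let $V$ have dimension $m\ge1$. By separation, the edges with $u+v\in V$ have at most $gm$ endpoints. By sparsity, a coset of $V$ contains at most $\theta(m+1)\le2\theta m$ points of $Z$. The number of these edges is thus at most

$$\min(2g\theta m^2,\ w\nu\lambda)\le m\sqrt{2wg\theta\nu\lambda}.$$

No edge has sum zero. Applying (14) to the edge sums yields

$$\|F_2\|_q^2=O\big(\nu\lambda\sqrt{g\theta\nu\lambda}\big)=O\big((\nu\theta/\Lambda)^2\big).$$

The number of sequences of $i$ edges and $w'-2i$ loose points with total sum $\sigma$ is $\mathbb E[\chi_\sigma F_2^iF_1^{w'-2i}]$. By Hölder's inequality,

$$\tfrac12|\mathcal A|\le\sum_{0\le i\le w'/2}\|F_2\|_q^i\,\|F_1\|_q^{w'-2i}=O\big((\nu\theta/\Lambda)^{w'/2}\big).$$

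For large $C_0$ this contradicts $|\mathcal A|>H^{w'}$. Hence $N_w(Z)\le H^w$. ∎

## Appendix B
## Ideals generated by squares of linear forms

We prove Lemma 1.1. Put $\varphi_j(\mu)=\mu^{j/2}p_j(\mu^{-1/2})$. These polynomials have generating function $\sum_j\varphi_jz^j/j!=e^{z-\mu z^2}$. Thus $\varphi_0=\varphi_1=1$, $\varphi_j(0)=1$, and

$$\varphi_j=\varphi_{j-1}-2(j-1)\mu\,\varphi_{j-2},\qquad\varphi_j'=-j(j-1)\varphi_{j-2}.\tag{18}$$

The zeros of consecutive Hermite polynomials are real, simple and interlacing. Hence $\varphi_0,\dots,\varphi_L$ are positive on $[0,\kappa_L^{-2})$. Immediately to the right of this interval, $\varphi_L$ is negative and the others are still positive.

*1) A multilinear problem:* This step follows the idea of [13], with all relations required to be product vectors. Let $V_1$ have dimension $a$, let $V_2,\dots,V_j$ have dimension $b$, and put $e=\lfloor2\mu b^2\rfloor$. For each pair of these spaces, choose $e$ product vectors in their tensor product, zero vectors allowed. Take the quotient of $V_1\otimes\dots\otimes V_j$ by all these vectors tensored with the remaining spaces. Let $t_j(a)$ be the least possible dimension of the quotient. Generic product vectors attain it. Write $t_j=t_j(b)$ and $t_0=1$.

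Define $a_1=0$ and $a_j=(j-1)\lfloor e/(b-a_{j-1})\rfloor$ as long as $a_{j-1}<b$. We claim that

$$t_j(a)\le(a-a_j)_+\,t_{j-1}.\tag{19}$$

This is clear for $j=1$. For $j\ge2$, fix subspaces $W_i\subseteq V_i$ of dimension $b-a_{j-1}$ for $2\le i\le j$, and choose the relations among $V_2,\dots,V_j$ generically. Their quotient has dimension $t_{j-1}$. By induction, it becomes zero if any one $V_i$ is replaced by $V_i/W_i$.

Distribute $\min(a,a_j)$ vectors of a basis of $V_1$ among the indices $2,\dots,j$, with at most $\lfloor e/(b-a_{j-1})\rfloor$ for each index. For the pair $(V_1,V_i)$, use the products of the vectors assigned to $i$ with a basis of $W_i$. The full quotient is a direct sum over the basis of $V_1$. An assigned vector contributes zero, and every other vector contributes dimension $t_{j-1}$. This proves (19).

Let $b\to\infty$. By (18) and induction, $(b-a_j)/b\to\varphi_j/\varphi_{j-1}$ whenever $\varphi_0,\dots,\varphi_{j-1}$ are positive. Therefore

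- $t_j\le(\varphi_j(\mu)+o(1))b^j$ for $j\le L$ and $\mu<\kappa_L^{-2}$;
- $t_L=0$ for large $b$ if $\mu$ is slightly larger than $\kappa_L^{-2}$.

*2) Passage to polynomials:* Fix $B\ge L$, and take $B$ blocks of $b=\lceil n/B\rceil$ variables. At most $Bb^2$ squares span all quadrics that involve only one block. Modulo these quadrics, $(\gamma+\gamma')^2\equiv2\gamma\gamma'$ for linear forms from different blocks. A further $\binom B2e$ squares thus impose $e$ generic product relations on each pair of blocks.

In total we use at most $(\mu+1/B+o(1))n^2$ squares. The degree-$j$ quotient is a direct sum over sets of $j$ blocks, and it has dimension $\binom Bjt_j$. Taking $B$ large and replacing $\mu$ by a suitable smaller number proves part (a). By continuity of $\varphi_j$, it also gives

$$\limsup_{n\to\infty}\frac{j!\,d_j(n,\lfloor\mu n^2\rfloor)}{n^j}\le\varphi_j(\mu),\qquad0<\mu<\kappa_L^{-2},\quad j\le L.\tag{20}$$

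*3) The lower bound:* Add generic squares one at a time. The new square is multiplied by elements of the degree-$(L-2)$ quotient, so

$$d_L(n,i+1)\ge d_L(n,i)-d_{L-2}(n,i).$$

Summing over $i$ gives

$$d_L(n,\lfloor\mu n^2\rfloor)\ge\frac{n^L}{L!}-n^2\int_0^\mu d_{L-2}(n,\lfloor xn^2\rfloor)\,dx.$$

The integrand is at most $n^{L-2}$. For $\mu<\kappa_L^{-2}$, the reverse Fatou lemma, (20) and (18) therefore yield

$$\liminf_{n\to\infty}\frac{L!\,d_L(n,\lfloor\mu n^2\rfloor)}{n^L}\ge1-L(L-1)\int_0^\mu\varphi_{L-2}(x)\,dx=\varphi_L(\mu)>0.$$

This proves part (b). ∎

## References

[1] M. Sørensen and N. D. Sidiropoulos, "Multi-set low-rank factorizations with shared and unshared components," *IEEE Trans. Signal Process.*, vol. 68, 2020.

[2] A.-J. van der Veen, "Analytical method for blind binary signal separation," *IEEE Trans. Signal Process.*, vol. 45, 1997.

[3] M. Sørensen, L. De Lathauwer, and N. D. Sidiropoulos, "Bilinear factorizations subject to monomial equality constraints via tensor decompositions," *Linear Algebra Appl.*, vol. 621, 2021.

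[4] N. Johnston, B. Lovitz, and A. Vijayaraghavan, "Computing linear sections of varieties: quantum entanglement, tensor decompositions and beyond," in *Proc. FOCS*, 2023.

[5] J. Dastidar, T. Weicht, and A. S. Wein, "Improving the threshold for finding rank-1 matrices in a subspace," arXiv:2504.17947, 2025.

[6] S. Arora and R. Ge, "New algorithms for learning in presence of errors," in *Proc. ICALP*, 2011.

[7] C. Sun, M. Tibouchi, and M. Abe, "Revisiting the hardness of binary error LWE," in *Proc. ACISP*, 2020.

[8] R. Fröberg, "An inequality for Hilbert series of graded algebras," *Math. Scand.*, vol. 56, 1985.

[9] M. Boij, E. Dannetun, and S. Lundqvist, "Independence of generic forms and the Fröberg conjecture," arXiv:2605.03872, 2026.

[10] M. Ghosh, F. G. Jeronimo, C. Jones, A. Potechin, and G. Rajendran, "Sum-of-squares lower bounds for Sherrington–Kirkpatrick via planted affine planes," in *Proc. FOCS*, 2020.

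[11] C. Mao and A. S. Wein, "Optimal spectral recovery of a planted vector in a subspace," arXiv:2105.15081, 2021.

[12] I. Zadik, M. J. Song, A. S. Wein, and J. Bruna, "Lattice-based methods surpass sum-of-squares in clustering," in *Proc. COLT*, 2022.

[13] K. He, Q. Li, X. Sun, and J. Zhang, "Quantum Lovász local lemma: Shearer's bound is tight," in *Proc. STOC*, 2019.

[14] A. Golovnev, Z. Guo, P. Hatami, S. Nagargoje, and C. Yan, "Hilbert functions and low-degree randomness extractors," arXiv:2405.10277, 2024.

[15] P. Keevash and B. Sudakov, "Set systems with restricted cross-intersections and the minimum rank of inclusion matrices," *SIAM J. Discrete Math.*, vol. 18, 2005.

[16] W. Rudin, "Trigonometric series with gaps," *J. Math. Mech.*, vol. 9, 1960.

[17] R. Alweiss, S. Lovett, K. Wu, and J. Zhang, "Improved bounds for the sunflower lemma," *Ann. of Math.*, vol. 194, 2021.

[18] J. Katz and L. Trevisan, "On the efficiency of local decoding procedures for error-correcting codes," in *Proc. STOC*, 2000.

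[19] M. Bateman and N. H. Katz, "New bounds on cap sets," *J. Amer. Math. Soc.*, vol. 25, 2012.

[20] A. Horn, "A characterization of unions of linearly independent sets," *J. London Math. Soc.*, vol. 30, 1955.
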